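\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\cl}{\operatorname{clip}}

\begin{document}

\title[The GAN error bound for time series]{An elementary proof of the error bound for DNN-based GAN estimators of time series distributions}
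\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lu, Mo, Xiao, Xu and Yao gave a non-asymptotic bound, in H\"older integral probability metrics, for the GAN estimator of the joint distribution of a time series with geometric moment contraction. We give a simpler proof. The sample is tested against H\"older functions instead of neural networks, so that the statistical error reduces to finitely many variances and one use of the bounded differences inequality. No symmetrization or Rademacher complexity is needed. The proof covers sub-Gaussian and polynomial tails, corrects a misprinted exponent in the latter case, and yields a faster rate.
\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,\dots,X_n$ be observations of a stationary time series in $\R^p$, and let $\pi^l$ be the law of $l$ consecutive terms. A generative adversarial network (GAN) [\citet{goodfellow}] estimates $\pi^l$ by the image of a noise distribution under a deep neural network (DNN). The main theorem of \citet[Theorem 3.1]{lu22} bounds the error of this estimator with high probability. Our aim is to prove that theorem by elementary means.

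\subsection{Literature review}

For independent data, \citet{huang} obtained convergence rates for GANs in H\"older metrics. Their oracle inequality allows the statistical error to be measured either by the discriminators or by the evaluation class. \citet{yang} showed how many atoms a generator of given size can reproduce. \citet{jiao}, building on \citet{yarotsky}, approximated H\"older functions by networks with a norm constraint.

For dependent data, \citet{haas} studied Wasserstein GANs under $\beta$-mixing, \citet{llorens} proved consistency of conditional GANs under $\beta$-mixing, and \citet{kuhl} obtained Jensen--Shannon rates for chaotic dynamical systems. These works use other assumptions and other losses.

The only argument we know for the theorem considered here is that of \citet{lu22}, who measure the statistical error by the discriminators. They replace the observations by conditional expectations, control the change by a telescoping series, and split the sample into $l$ subsequences and then into interlacing blocks. They then apply Massart's inequality for empirical processes, symmetrization, and the Rademacher bound of \citet{golowich}. The abstract of the journal version [\citet{lu25}] describes the same blocking method. We have not seen its full text, and our comparisons refer to the arXiv version.

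Two ideas from outside the GAN literature are used below. \citet{kloeckner} bounded the error of an empirical measure by expanding the test functions in a fixed finite family, for independent data and for contracting Markov chains; see also \citet{riekert}. \citet[(2.4)]{hormann} described a coupling that gives a time series a finite range of dependence without changing its marginal law.

\subsection{Our contributions}

Our contribution is to show that the theorem needs no complexity bound for neural networks. It rests on three observations.

First, a discriminator of norm $K$ approximates a H\"older function by a local Taylor expansion with $O(K^{d/(d+1)})$ terms, where $d=lp$. The theorem allows a statistical error of order $K/\sqrt n$. We can therefore afford to add up the standard deviations of these terms, as in Kloeckner's method, and a single scale suffices.

Second, the coupling of H\"ormann and Kokoszka handles all of the dependence. Its error is exactly the quantity that geometric moment contraction bounds. We use it with one length for the mean and with another for the deviation.

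Third, the noise is one-dimensional, so a generator is a curve of bounded length. One integration by parts then controls the simulated sample.

We quote two classical inequalities and the interpolation lemma for generators that is also quoted by \citet{lu22}. Everything else is proved here, including the discriminator approximation, which they quote.

\subsection{Organization of the paper and some notations}

Section \ref{sec2} contains the assumptions and the quoted results. Section \ref{sec3} states the theorem and compares it with the printed version. The proof is in Section \ref{sec4}.

Throughout, $d=lp$, and $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ are the Euclidean, $\ell_1$ and $\ell_\infty$ norms. We write $\lambda(f)=\int f\,\mathrm d\lambda$, $g_\#\lambda$ for a push-forward, $\cW_1$ for the Wasserstein distance, and
\[
d_{\mathcal F}(\lambda,\lambda')=\sup_{f\in\mathcal F}|\lambda(f)-\lambda'(f)|.
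\]
The empirical measure of a finite list $y$ is $\lambda_y$. Fix $b=r+q$ with $r\in\N_0$ and $q\in(0,1]$. The class $\cH=\cH^b(\R^d)$ consists of the functions $h$ with $|\partial^kh|\le1$ for $\|k\|_1\le r$ and $|\partial^kh(x)-\partial^kh(y)|\le\|x-y\|^q$ for $\|k\|_1=r$. Note that $d_\cH\le2$. We put $\gamma=\lceil\log_2(d+r)\rceil$. All random suprema below run over uniformly bounded families of continuous functions, so they reduce to countable suprema.

\section{Preliminaries}\label{sec2}

\subsection{Time Series Assumptions}

Let $X_i=G(\dots,\e_{i-1},\e_i)\in\R^p$, where $G$ is measurable and the $\e_i$, $i\in\Z$, are i.i.d. Let $\xi'$ be a copy of $(\dots,\e_{-1},\e_0)$ independent of all the $\e_i$.

\begin{assumption}[Geometric moment contraction]\label{a:gmc}
There are $\beta\ge1$ and $C_1,C_2>0$ such that
$\E\|X_k-G(\xi',\e_1,\dots,\e_k)\|^\beta\le C_1e^{-C_2k}$ for all $k\ge0$.
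\end{assumption}

One of the next two tail conditions will also be imposed.

\begin{assumption}\label{a:sub}
There are $x_0\in\R^p$ and $v>0$ such that $\E e^{u^\top(X_1-x_0)}\le e^{v^2\|u\|^2/2}$ for all $u\in\R^p$.
\end{assumption}

\begin{assumption}\label{a:mom}
$\E\|X_1\|^\omega\le C_\omega$ for some $\omega\ge2$.
\end{assumption}

\subsection{GAN for the Joint Distribution}

Let $\bar n=n-l+1$. The windows $Y_i=(X_i,\dots,X_{i+l-1})\in\R^d$, $1\le i\le\bar n$, have law $\pi^l$, and their empirical measure is $\hat\pi=\lambda_Y$. Let $z_1,\dots,z_m$ be i.i.d.\ with an absolutely continuous law $\nu$ on $\R$, and let $\hat\nu$ be their empirical measure. For a generator class $\cG$ and a symmetric discriminator class $\cD$, the estimator of $\pi^l$ is $\hat g_\#\nu$, where
\begin{equation}\label{e:gan}
\hat g\in\arg\min_{g\in\cG}d_\cD(\hat\pi,g_\#\hat\nu).
\end{equation}

\subsection{DNN Model Assumptions}

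Let $\sigma(t)=\max(t,0)$ act coordinatewise. The class $\NN(N,L)$ consists of the maps $T_k\circ\sigma\circ\cdots\circ\sigma\circ T_0$ with $k\le L$ hidden layers, each of width at most $N$, where the $T_j$ are affine with linear parts $W_j$. The class $\NN(N,L,K)$ requires in addition that $\prod_j\|W_j\|\le K$. The operator norm may be the Euclidean one or the $\ell_\infty$ one; the proof covers both. In either case a real-valued member of $\NN(N,L,K)$ is $K$-Lipschitz for $\|\cdot\|$. Biases are not displayed in \citet{lu22}, but they must be understood, since a bounded network without biases vanishes by homogeneity.

With $Q=[-a_n,a_n]^d$, the two classes are
\begin{align*}
\cG&=\{g\in\NN(N_\cG,L_\cG,K_\cG): g(\R)\subseteq Q\},\\
\cD&=\{f\in\NN(N_\cD,L_\cD,K_\cD): f(\R^d)\subseteq[-B,B],\ f\text{ is $C$-Lipschitz}\}.
\end{align*}
The size condition on the generator is
\begin{equation}\label{e:size}
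N_\cG\ge7d+1,\quad L_\cG\ge2,\quad
n\le\frac{N_\cG-d-1}2\Big\lfloor\frac{N_\cG-d-1}{6d}\Big\rfloor\Big\lfloor\frac{L_\cG}2\Big\rfloor+1+l.
\end{equation}

\subsection{Quoted Results}

We use the following three facts.

\begin{itemize}
\item[(F1)] [\citet{mcdiarmid}] Let $Z$ be a function of independent variables which changes by at most $\Delta_j$ when the $j$th variable is changed. Then $Z\le\E Z+(\frac t2\sum_j\Delta_j^2)^{1/2}$ with probability at least $1-e^{-t}$.

\item[(F2)] [The Dvoretzky--Kiefer--Wolfowitz inequality; \citet{massart}] The distribution functions $F$ of $\nu$ and $\hat F$ of $\hat\nu$ satisfy $\PP(\sup|\hat F-F|>x)\le2e^{-2mx^2}$ for $x>0$. Hence $\E\sup|\hat F-F|\le2/\sqrt m$.

\item[(F3)] [\citet{yang}, in the form of \citet[Lemma 10]{huang}] Assume \eqref{e:size}. For every probability measure $\lambda$ supported on at most $\bar n$ points of a convex set in $\R^d$, and every $\epsilon>0$, there is $g\in\NN(N_\cG,L_\cG)$ with values in that set and $\cW_1(\lambda,g_\#\nu)<\epsilon$.
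\end{itemize}

The map in (F3) is a polygonal path that rests at each atom in turn and moves quickly between them. One hidden layer of width $2\bar n$ computes such a path. The citation serves only to fit it into every architecture allowed by \eqref{e:size}.

\section{Main Results}\label{sec3}

The following is the theorem of \citet{lu22}, in a slightly stronger form.

\begin{theorem}[Non-asymptotic Bound]\label{thm:main}
Let Assumption \ref{a:gmc} and \eqref{e:size} hold, and let $0<\alpha<1/2$. Suppose that either
\begin{itemize}
\item[(i)] Assumption \ref{a:sub} holds, $a_n=\log(lpn)$ and $l_*=\sqrt l$; or
\item[(ii)] Assumption \ref{a:mom} holds, $a_n=n^{\frac{1-\alpha}{2\omega}}$ and $l_*=l$.
\end{itemize}
There are finite constants $c=c(d,b)$ and $K_0=K_0(n,l,p,a_n,N_\cG,L_\cG,\nu)$ with the following property. Let $K_\cG\ge K_0$, $B\ge1$ and $C\ge K_\cD\ge3$. Put $\kappa=K_\cD/\log^\gamma K_\cD$, and let
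\[
N_\cD\ge c\,\kappa^{(2d+b)/(2d+2)},\qquad L_\cD\ge\gamma+2.
\]
Then, for all $m\ge1$ and $t_1,t_2>0$, with probability at least $1-2e^{-t_1}-e^{-C_2n^\alpha l}-e^{-t_2}$, every solution of \eqref{e:gan} satisfies
\begin{equation}\label{e:main}
\begin{split}
d_\cH(\pi^l,\hat g_\#\nu)\le{}&O\big(a_n^b\kappa^{-\frac b{d+1}}\big)+O\big(Be^{-C_2n^\alpha l}\big)+O\big(Bl_*\sqrt{t_1/n^{1-\alpha}}\big)\\
&+O\big(K_\cD/\sqrt n\big)+O\big(K_\cD K_\cG/m+B\sqrt{t_2/m}\big).
\end{split}
\end{equation}
The implied constants depend only on $b$, $p$ and the constants in the assumptions, except that the first also depends on $l$.
\end{theorem}

\begin{remark}[Comparison]
\citet{lu22} assert the existence of classes $\cG$ and $\cD$, with $L_\cD\ge4\gamma+2$ and some $B$, $C$, $K_\cG$, for which \eqref{e:main} holds with its second, fourth and fifth terms replaced by
\[
lK_\cD e^{-C_2n^\alpha l},\qquad lK_\cD\sqrt{\frac{L_\cD+\log lp}n},\qquad \frac{K_\cD K_\cG\sqrt{L_\cD+L_\cG}}m+\sqrt{\frac{t_2}m}.
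\]
Their probability is $1-2le^{-t_1}-le^{-C_2n^\alpha l/(2\beta)}-e^{-t_2}$. For $B=1$ our terms are no larger and our probability is no smaller; the first term in case (ii) is discussed in Remark \ref{r:exp}. For general $B$, their proof also has the factor $B$ in front of $\sqrt{t_2/m}$. Their first constant depends on $lp$ as ours does, through the result of \citet{jiao}. Their condition $\E|z_1|<\infty$ is not needed.
\end{remark}

\begin{remark}[The norm of the generator]
The value of $K_\cG$ is left unspecified in \citet{lu22}. Some lower bound is necessary, since generators of very small norm are almost constant. We also use the size of $K_\cG$ to obtain the term in $1/m$. Our bound for the simulation error has order $m^{-1/2}$, as the central limit theorem requires, and does not involve $K_\cG$. Its leading part is $O(K_\cD/\sqrt n+K_\cD K_\cG/m)$ once $K_\cG\ge K_0$. The threshold $K_0$ is not optimized, but it does not depend on $m$, $\cD$, $t_1$, $t_2$ or the data.
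\end{remark}

\begin{remark}[The exponent in case (ii)]\label{r:exp}
In case (ii), the first term is printed in \citet{lu22} with $a_n$ in place of $a_n^b$, although their Lemma 5.1(ii), from which it is taken, has $a_n^b$. The printed form follows from \eqref{e:main} when $b\le1$. It follows for every $b$ when $\kappa\ge(a_n^b\sqrt n)^{(d+1)/(d+1+b)}$, because the fourth term then absorbs the first. So the printed existence statement holds. The following example, which is not used in the proof, shows that the exponent cannot be dropped for all $K_\cD$ with constants as in Theorem \ref{thm:main}.

Take $l=B=1$, $p=6$, $\omega=2$, $\alpha=1/4$, $b=35$, $K_\cD=n^{1/8}$, $L_\cD=4\gamma+2$, $t_1=t_2=\log n$ and $m$ large. The printed form would give a mean error $O(n^{-3/8}\sqrt{\log n})$. List $\Z^6\setminus\{0\}$ as pairs $\pm x_j$ with $\|x_j\|=O(j^{1/6})$. Draw independent fair signs $s_j$, and then i.i.d.\ data from the law $\pi$ with mass $w_j\propto j^{-3/2}$ at $s_jx_j$. The assumptions hold uniformly in the signs. Choose a smooth bump $\varphi$ supported in $\{\|x\|<1/4\}$, with $\varphi(0)>0$, so small that all sums $\sum_j\pm\varphi(\cdot-x_j)$ lie in $\cH$. Any estimator $\tilde\pi$ satisfies
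\[
d_\cH(\pi,\tilde\pi)\ge\sum_j\big|\varphi(0)w_j1_{\{s_j=1\}}-\tilde\pi(\varphi(\cdot-x_j))\big|.
\]
If neither of $\pm x_j$ is observed, $s_j$ is still a fair sign given the data. The mean error, averaged over the signs, is thus at least $\frac12\varphi(0)\sum_jw_j(1-w_j)^n$. The terms with $j\ge(2n)^{2/3}$ already contribute a positive multiple of $n^{-1/3}$, which is a contradiction.
\end{remark}

\begin{remark}[A faster rate]
The proof gives the sharper inequality \eqref{e:sharp}. In case (i), take $B=1$, $K_\cD=n^{(d+1)/(d+1+2b)}$, $t_1=t_2=\log n$, $\alpha$ small and $m$ large. Up to logarithms, \eqref{e:sharp} then gives the rate $n^{-b/(d+1+2b)}$. The rate obtained for $l=1$ in \citet[Remark 3.2]{lu22} is $n^{-b/(2d+2+2b)}$. We do not claim optimality.
\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec4}

\subsection{Auxiliary lemmas}

We first decompose the error and then bound each part. In this subsection $a=a_n\ge1$, and $M\ge a$ is an integer.

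\subsubsection{Error decomposition}

The first lemma is the oracle inequality of \citet[Lemma 9]{huang}, adapted to data that may leave $Q$. Put
\[
\mathcal E=\sup_{h\in\cH}\inf_{f\in\cD}\sup_Q|h-f|,\qquad
\mathcal A=\sup_{y\in Q^{\bar n}}\inf_{g\in\cG}\cW_1(\lambda_y,g_\#\nu),\qquad
\Delta=\sup_{g\in\cG}d_\cD(g_\#\hat\nu,g_\#\nu).
\]

\begin{lemma}[Error Decomposition]\label{l:dec}
$d_\cH(\pi^l,\hat g_\#\nu)\le d_\cH(\pi^l,\hat\pi)+4B\hat\pi(Q^c)+2\mathcal E+K_\cD\mathcal A+2\Delta$.
\end{lemma}

\begin{proof}
The measure $\hat g_\#\nu$ is supported in $Q$, and $|h-f|\le2B$ everywhere for $h\in\cH$ and $f\in\cD$. Hence
\[
d_\cH(\hat\pi,\hat g_\#\nu)\le2\mathcal E+2B\hat\pi(Q^c)+d_\cD(\hat\pi,\hat g_\#\nu).
\]
Let $y\in Q^{\bar n}$ be obtained from $Y$ by replacing each $Y_i\notin Q$ by $0$. By \eqref{e:gan}, for every $g\in\cG$,
\[
d_\cD(\hat\pi,\hat g_\#\nu)\le d_\cD(\hat\pi,g_\#\nu)+2\Delta\le2B\hat\pi(Q^c)+K_\cD\cW_1(\lambda_y,g_\#\nu)+2\Delta.
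\]
Take the infimum over $g$ and use the triangle inequality for $d_\cH$.
\end{proof}

\subsubsection{Discriminator approximation error}

The next lemma follows \citet{yarotsky} and \citet[Section 3.1]{jiao}, with a product gate that uses one layer instead of two. Part (i) will also control the statistical error.

\begin{lemma}[Local Expansion]\label{l:app}
There is $c_0=c_0(d,b)\ge1$ such that the following hold.

(i) There are $J\le c_0M^d$ continuous functions $\phi_j:\R^d\to[-1,1]$, at most $c_0$ of them nonzero at any point, such that every $h\in\cH$ has coefficients $|h_j|\le1$ with
\[
\sup_Q\Big|h-\sum_jh_j\phi_j\Big|\le c_0(a/M)^b.
\]

(ii) For every $h\in\cH$ there is $f\in\NN(c_0M^{d+b/2},\gamma+2,c_0M^{d+1})$ with $|f|\le1$ and $\sup_Q|h-f|\le c_0(a/M)^b$.
\end{lemma}

\begin{proof}
Constants in this proof depend only on $d$ and $b$. Let $\delta=a/M\in[1/M,1]$, and define the hat and clipping functions
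\[
\psi(t)=\sigma(t+1)-2\sigma(t)+\sigma(t-1),\qquad \cl(t)=\sigma(t+1)-\sigma(t-1)-1.
\]

(i) For $j=(u,k)$ with $u\in\delta\{-M,\dots,M\}^d$, $k\in\N_0^d$ and $\|k\|_1\le r$, put
\[
\phi_j(x)=\prod_{i=1}^d\psi(\bar x_i)\cl(\bar x_i)^{k_i},\quad \bar x=\frac{x-u}\delta,\qquad h_j=\frac{\delta^{\|k\|_1}\partial^kh(u)}{k!}.
\]
The function $\phi_j$ vanishes unless $\|x-u\|_\infty<\delta$, which for given $x$ holds for at most $2^d$ points $u$. The $\phi_{(u,0)}$ form a partition of unity on $Q$, and $\sum_jh_j\phi_j=\sum_u\phi_{(u,0)}P_u$, where $P_u$ is the Taylor polynomial of $h$ of degree $r$ at $u$. Taylor's formula gives $|h(x)-P_u(x)|\le(d\delta)^b$ for $\|x-u\|_\infty<\delta$, which proves (i).

(ii) Let $I=\lceil M^{b/2}\rceil$ and
\[
S(t)=\frac2I\sum_{i=1}^I\Big[\sigma\Big(t-\frac{2i-1}{2I}\Big)+\sigma\Big(-t-\frac{2i-1}{2I}\Big)\Big],\qquad
x\star y=S\Big(\frac{x+y}2\Big)-S\Big(\frac{x-y}2\Big).
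\]
Summing the nonzero terms gives $S(t)=t^2-\operatorname{dist}(t,I^{-1}\Z)^2\in[0,1]$ for $|t|\le1$. So for $x,y\in[-1,1]$ we have $|x\star y|\le1$ and $|x\star y-xy|\le I^{-2}$, and $x\star y=0$ if $xy=0$.

Each $\phi_j$ has at most $d+r$ factors. Pad them with ones to $2^\gamma$ factors, and combine these by $\star$ along a binary tree of depth $\gamma$. The result $\tilde\phi_j$ is within $2^\gamma I^{-2}\le2^\gamma\delta^b$ of $\phi_j$ and vanishes wherever $\phi_j$ does. By (i) and $|h|\le1$, the function $f=\cl(\sum_jh_j\tilde\phi_j)$ is within $O(\delta^b)$ of $h$ on $Q$.

As a network, $f$ has one hidden layer for the factors, $\gamma$ for the trees and one for the clipping. Its width is $O(JI)=O(M^{d+b/2})$. We bound its norm before merging adjacent linear maps, since merging cannot increase the product of norms. The map from $x$ to the $J$ vectors $\bar x$ and the row $(h_j)$ have norms at most $\sqrt J/\delta$ and $\sqrt J$ in the Euclidean case, and $1/\delta$ and $J$ in the $\ell_\infty$ case. A gate $\star$ consists of a $4I\times2$ matrix with entries $\pm1/2$ and a $1\times4I$ matrix with entries $\pm2/I$, whose norms have product at most $8$. Repeating a block along a diagonal does not change its norm. The factors and the clipping contribute $O(1)$. The total is $O(J/\delta)=O(M^{d+1})$.
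\end{proof}

\subsubsection{Statistical error of the observed sample}

Put $c=2dc_0^2$ and $\tau=\pi^l(\|x\|_\infty>a/2)$.

\begin{lemma}[Concentration of the Empirical Measure]\label{l:stat}
Under Assumption \ref{a:gmc}, there are $A,\eta>0$, depending only on $b,p,\beta,C_1,C_2$, such that for every integer $s\ge1$ and every $t>0$, with probability at least $1-e^{-t}-e^{-\eta s}$,
\begin{align*}
d_\cH(\pi^l,\hat\pi)+4B\hat\pi(Q^c)\le{}&2c_0(a/M)^b+2Ae^{-2\eta M}+\sqrt{cM^{d+1}/\bar n}+6B\tau\\
&+20ABe^{-\eta s}+15B\sqrt{(s+l)t/\bar n}.
\end{align*}
\end{lemma}

\begin{proof}
Let $\chi(x)=\min\{1,\sigma(2\|x\|_\infty/a-1)\}$, so that $1_{Q^c}\le\chi$ and $\pi^l(\chi)\le\tau$. It suffices to bound $\Phi(Y)$, where
\[
\Phi(y)=d_\cH(\pi^l,\lambda_y)+4B\lambda_y(\chi),\qquad y\in(\R^d)^{\bar n}.
\]
Let $\theta=\min(b,1)$ and $\rho(x,x')=\min(1,\|x-x'\|_1)^\theta$. Every $h\in\cH\cup\{\chi\}$ satisfies $|h(x)-h(x')|\le2\rho(x,x')$. Therefore
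\begin{equation}\label{e:lip}
|\Phi(y)-\Phi(y')|\le\frac{10B}{\bar n}\sum_{i=1}^{\bar n}\rho(y_i,y_i').
\end{equation}

Step 1: the coupling. Let $\xi^{(1)},\xi^{(2)},\dots$ be independent copies of $\xi'$, independent of the $\e_i$. Give each window its own remote past:
\[
Y_i^{s}=\big(G(\xi^{(i)},\e_{i-s+1},\dots,\e_{i+k})\big)_{0\le k<l}.
\]
Then $Y_i^s$ has law $\pi^l$. The variables $\zeta_i=(\xi^{(i)},\e_{i-s+1})$ are independent, and $Y_i^s$ is a function of $\zeta_i,\dots,\zeta_{i+w-1}$, where $w=s+l-1$. By Jensen's inequality and Assumption \ref{a:gmc},
\begin{equation}\label{e:couple}
\E\rho(Y_i,Y_i^s)\le\Big(\sqrt p\sum_{k\ge s}(C_1e^{-C_2k})^{1/\beta}\Big)^\theta=:Ae^{-2\eta s},\qquad\eta=\frac{\theta C_2}{2\beta}.
\end{equation}

Step 2: the mean. Use the coupling with $M$ in place of $s$, and let $\tilde\pi=\lambda_{Y^M}$. By Lemma \ref{l:app}(i),
\[
d_\cH(\pi^l,\tilde\pi)\le2c_0(a/M)^b+\pi^l(Q^c)+\tilde\pi(Q^c)+\sum_j|(\tilde\pi-\pi^l)(\phi_j1_Q)|.
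\]
The variables $Y_i^M$ and $Y_{i'}^M$ are independent when $|i-i'|\ge M+l-1$, and $M+l-1\le dM$. So $(\tilde\pi-\pi^l)(\phi_j1_Q)$ is centered, with variance at most $2dM\pi^l(\phi_j^2)/\bar n$. Since $\sum_j\phi_j^2\le c_0$, the Cauchy--Schwarz inequality bounds the mean of the last sum by $(2dMJc_0/\bar n)^{1/2}$. Also $\E d_\cH(\hat\pi,\tilde\pi)\le2Ae^{-2\eta M}$ by \eqref{e:couple}. Thus
\begin{equation}\label{e:mean}
\E\Phi(Y)\le2c_0(a/M)^b+2Ae^{-2\eta M}+\sqrt{cM^{d+1}/\bar n}+6B\tau.
\end{equation}

Step 3: the deviation. Divide the $\zeta_i$ into consecutive groups of size $w$, and regard each group as one variable. Let $k_j$ be the number of windows $Y_i^s$, $i\le\bar n$, that involve the $j$th group. Then $k_j\le2w$, and $\sum_jk_j\le2\bar n$ because a window involves at most two groups. By \eqref{e:lip}, (F1) applies to $\Phi(Y^s)$ with $\Delta_j=10Bk_j/\bar n$, and $\sum_j\Delta_j^2\le400B^2w/\bar n$. With probability at least $1-e^{-t}$, therefore,
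\[
\Phi(Y^s)\le\E\Phi(Y^s)+15B\sqrt{wt/\bar n}.
\]
By \eqref{e:lip} and \eqref{e:couple}, $\E|\Phi(Y)-\Phi(Y^s)|\le10ABe^{-2\eta s}$. Markov's inequality gives $|\Phi(Y)-\Phi(Y^s)|\le10ABe^{-\eta s}$ with probability at least $1-e^{-\eta s}$. On the intersection of the two events,
\[
\Phi(Y)\le\E\Phi(Y)+20ABe^{-\eta s}+15B\sqrt{wt/\bar n}.
\]
Together with \eqref{e:mean}, this proves the lemma.
\end{proof}

\subsubsection{Generator approximation error}

\begin{lemma}\label{l:gen}
Under \eqref{e:size}, there is a finite $K_1=K_1(n,l,p,a,N_\cG,L_\cG,\nu)$ such that $\mathcal A\le1/n$ whenever $K_\cG\ge K_1$.
\end{lemma}

\begin{proof}
As $g$ runs over the members of $\NN(N_\cG,L_\cG)$ with values in $Q$, the open sets $\{y:\cW_1(\lambda_y,g_\#\nu)<1/n\}$ cover the compact set $Q^{\bar n}$, by (F3). Choose a finite subcover, and let $K_1$ be the largest product of norms among its networks.
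\end{proof}

\subsubsection{Statistical error of the simulated sample}

We combine the usual count of linear pieces [see \citet{telgarsky}] with the integration by parts behind Koksma's inequality. Put $\Lambda=2a\sqrt d\,(N_\cG+1)^{L_\cG}$.

\begin{lemma}\label{l:noise}
With probability at least $1-e^{-t}$, we have $\Delta\le2K_\cD\Lambda/\sqrt m+B\sqrt{2t/m}$.
\end{lemma}

\begin{proof}
On an interval where the preceding layers are affine, each neuron creates at most one breakpoint. So $g\in\cG$ has at most $(N_\cG+1)^{L_\cG}$ affine pieces. Each piece traces a segment in $Q$, and hence $\int\|g'\|\le\Lambda$. For $f\in\cD$, integration by parts gives
\[
|(\hat\nu-\nu)(f\circ g)|=\Big|\int_\R(f\circ g)'(\hat F-F)\,\mathrm dz\Big|\le K_\cD\Lambda\sup|\hat F-F|.
\]
Thus $\E\Delta\le2K_\cD\Lambda/\sqrt m$ by (F2). Changing one $z_i$ changes $\Delta$ by at most $2B/m$, so (F1) finishes the proof.
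\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
We may assume $t_1>\log2$, since otherwise the stated probability is negative. We may also assume $n>2l$, since otherwise $l_*\sqrt{t_1/n^{1-\alpha}}\ge1/2$ and \eqref{e:main} follows from $d_\cH\le2$. Thus $\bar n\ge n/2$ and $a_n\ge1$. With $c=2dc_0^2$ as above, choose
\[
M=\big\lfloor(\kappa/c)^{1/(d+1)}\big\rfloor,\qquad s=\lceil C_2n^\alpha l/\eta\rceil,\qquad K_0=\max\{K_1,\Lambda^2\sqrt n\}.
\]
If $M<a_n$, then $(\kappa/c)^{1/(d+1)}<2a_n$. In that case $a_n^b\kappa^{-b/(d+1)}$ is bounded below by a positive constant depending on $d$ and $b$, and \eqref{e:main} is again trivial. So let $M\ge a_n$, which implies $M\ge\frac12(\kappa/c)^{1/(d+1)}$.

We have $c_0M^{d+1}\le cM^{d+1}\le\kappa\le K_\cD\le C$ and $c_0M^{d+b/2}\le N_\cD$. Hence the networks of Lemma \ref{l:app}(ii) belong to $\cD$, and $\mathcal E\le c_0(a_n/M)^b$. Moreover,
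\[
e^{-2\eta M}=O(M^{-b}),\qquad e^{-\eta s}\le e^{-C_2n^\alpha l},\qquad s+l=O(n^\alpha l).
\]
Insert Lemma \ref{l:stat} with $t=t_1$, Lemma \ref{l:gen}, and Lemma \ref{l:noise} with $t=t_2$ into Lemma \ref{l:dec}. With probability at least $1-e^{-t_1}-e^{-C_2n^\alpha l}-e^{-t_2}$,
\begin{equation}\label{e:sharp}
\begin{split}
d_\cH(\pi^l,\hat g_\#\nu)\le{}&O\big(a_n^b\kappa^{-\frac b{d+1}}\big)+O\big(Be^{-C_2n^\alpha l}\big)+O\big(B\sqrt{lt_1/n^{1-\alpha}}\big)+6B\tau\\
&+\sqrt{\frac{2\kappa}n}+\frac{K_\cD}n+\frac{4K_\cD\Lambda}{\sqrt m}+2B\sqrt{\frac{2t_2}m}.
\end{split}
\end{equation}

In case (i), apply Markov's inequality to $e^{\pm2x_i}$ for each of the $d$ coordinates. This gives
\[
\tau\le2d\,e^{2\|x_0\|+2v^2-a_n}=O(1/n).
\]
In case (ii), a union bound over the $l$ entries of a window gives
\[
\tau\le lC_\omega(2/a_n)^\omega=O\big(ln^{-(1-\alpha)/2}\big).
\]
In both cases $6B\tau$ is absorbed by the third term of \eqref{e:main}. Finally, $\sqrt{2\kappa/n}+K_\cD/n\le2K_\cD/\sqrt n$, and the arithmetic--geometric mean inequality gives
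\[
\frac{2\Lambda}{\sqrt m}\le\frac1{\sqrt n}+\frac{\Lambda^2\sqrt n}m\le\frac1{\sqrt n}+\frac{K_\cG}m.
\]
So the second line of \eqref{e:sharp} is bounded by the last two terms of \eqref{e:main}.
\end{proof}

\end{document}
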